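\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\title{Optimal dynamic matrix recovery in linear time\\ from arbitrary sampling patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
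Existing guarantees for recovering a time-varying low-rank matrix give the order of the error under random sampling. We ask whether an efficient algorithm can reach the smallest possible error, whichever entries are sampled. For a static matrix this is impossible under a standard hardness hypothesis, already at rank three. We show that drift makes it possible. Let the rows of both factors follow independent stationary processes from a known start, and let an \emph{arbitrary} list of entries, boundedly many in each row and column, be observed at random times in a fixed interval. We prove that a linear-time algorithm predicts each observed entry from the earlier observations with average error within any fixed $\epsilon$ of the Bayes risk. Moreover, every entry of the matrix can be estimated from a bounded neighborhood as accurately as from all but an $\epsilon$ fraction of the entire data. These results hold for arbitrary drift on known asynchronous clocks, including Gaussian drift, and for hidden reversible finite-state Markov drift at generic speeds. A variant with a little side information covers continuous drift. The proofs rest on delaying each row and column in proportion to its distance from the entry being estimated, and use no structure of the sampling graph.
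\end{abstract}

\section{Introduction}

Let $X=UV^T$ be an $n_1\times n_2$ matrix of rank $r$, and consider estimating it from noisy measurements
\[
y_e=\langle A_e,X\rangle+z_e,\qquad e=1,\ldots,m.
\]
In \emph{matrix completion} each $A_e$ selects one entry. If the entries are chosen uniformly at random, or nearly so, efficient algorithms attain the best error up to constant or logarithmic factors~\cite{KMO,Klopp,NW}. Much less can be said for an arbitrary sampling pattern. Norm-based methods then come with slower rates~\cite{FS,HKS}, and finding a low-rank fit appears to be intractable in the worst case~\cite{HMRW}. Drawing the factors from a known prior does not remove the difficulty. The posterior mean is then optimal, but under a standard hypothesis no efficient algorithm comes close to its error (see Section~\ref{sec:hard}).

In applications such as recommendation, the matrix also changes while it is being measured~\cite{Koren}. Xu and Davenport~\cite{XD} began the theory of this problem. They let one factor perform a random walk, fit a single low-rank matrix to time-weighted data, and bounded the error under Gaussian or uniform sampling. Chen, Yang and Yao~\cite{CYY} obtained rates and a convergent algorithm for smoothly varying matrices under random designs. These results leave a basic question open: can an efficient algorithm use \emph{all} of the information in the dynamics, as the Kalman filter does in linear models? For networks with drifting communities, Ghasemian et al.~\cite{GZCMP} argued by the cavity method that belief propagation does so on random graphs, while pointing to a possible hard regime when there are many communities.

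We give a positive answer that holds for every sampling pattern of bounded degree. Both factors drift from a known start. The list of measurements may be chosen in advance by an adversary, and only the times at which they are taken are random. We show that an entry can be estimated from the measurements near it, in the graph of the pattern, as well as it can from almost all of the data. The comparison holds at every matrix size and loses no constant factor. It leads to a linear-time algorithm whose prediction error is within any fixed $\epsilon$ of the optimum.

The idea can be seen in a single measurement. Suppose that we want a row factor $u(T)$, that all factors are known up to time $0$, and that we observe
\[
y=\langle u(t),v(t)\rangle+z .
\]
Replace the column factor $v$ by its delayed copy $\tilde v(s)=v(s-\delta)$. By stationarity, $\tilde v$ has the same law as $v$. Unless $v$ changed just before $t$, the number $y$ is equally a measurement of $\langle u(t),\tilde v(t)\rangle$. But $\tilde v$ is known up to time $\delta$, whereas $v$ is known only up to time $0$. Now delay the other rows measured with $v$ by $2\delta$, their other columns by $3\delta$, and so on. No measurement is disturbed by a lag of more than $\delta$, and at distance $T/\delta$ the delayed factors are known on all of $[0,T]$. We have built an almost perfect copy of the original problem, with the same $u$, in which the boundary of a ball is known. Nothing outside that ball can then be of any use.

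Local estimators are known to be optimal in some static problems with side information. Examples are the two-community block model on a random graph~\cite{MX,YP} and, in the work of El Alaoui and Montanari~\cite{EM}, general models on amenable graphs, which can be cut into bounded pieces by deleting few edges. On expanders local optimality can fail, even when the graph is random~\cite{EM,GP}. The closest precedent for our mechanism is \emph{spatial coupling}, where a seed at one end of a chain of random codes lets belief propagation reach the optimal threshold~\cite{KRU,KYMP}. The proofs there shift a solution of the density evolution equations along the chain, and so they require a random, locally tree-like graph. We shift the signal itself, and the graph can be arbitrary. Applying a symmetry in an amount that varies slowly in space is an idea from the Mermin--Wagner theorem~\cite{MW,Pfister}. Paying for one local perturbation with another is in the spirit of Aizenman and Grimmett~\cite{AG}, and we compare channels one edge at a time as in~\cite{PW}.

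The results have limits. The start must be known, and each measurement may involve only boundedly many rows and columns, which excludes dense Gaussian sensing. The running time is linear for a fixed horizon and accuracy, but its constant is doubly exponential in the radius of the ball. The algorithm settles a question of tractability and is not meant for practical use.

Throughout, $n=n_1+n_2$, $\langle\cdot,\cdot\rangle$ is the Euclidean or trace inner product, and $I(\cdot\,;\cdot\mid\cdot)$ is conditional mutual information in nats. For a random variable $g$ and data $\mathcal A$ we write $\mmse(g\mid\mathcal A)=\E\,(g-\E[g\mid\mathcal A])^2$. The density of $\mathcal N(0,\sigma^2)$ is $\phi$. The constants $c,C$ may change from line to line.

\section{Problem formulation}
\label{sec:prob}

We call the rows and columns \emph{nodes}. Node $v$ carries a right-continuous process $x_v(t)\in\R^r$, $t\in\R$. These processes are independent and stationary, with known laws that may differ from node to node. They are the rows of $U^t$ and $V^t$, so the matrix $X^t=U^t(V^t)^T$ has entries $X^t_{ij}=\langle x_i(t),x_j(t)\rangle$.

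The \emph{pattern} is any deterministic list $A_1,\ldots,A_m$, with repetitions allowed. We observe the times $t_e$ and the values
\begin{equation}
\label{eq:measure}
y_e=\langle A_e,X^{t_e}\rangle+z_e,\qquad t_e\sim\mathrm{Unif}[0,T],\qquad z_e\sim\mathcal N(0,\sigma^2),
\end{equation}
where $\sigma>0$ and all times, noises and trajectories are independent. Let $\partial e$ be the set of nonzero rows and columns of $A_e$, and write $\langle A_e,X^t\rangle=F_e\big((x_v(t))_{v\in\partial e}\big)$. We assume $|\partial e|\le K$. Matrix completion has $K=2$, and larger $K$ gives matrix sensing with sparse measurements. The \emph{degree} of a node is the number of measurements that involve it, and $\Delta$ denotes an upper bound on the degrees.

We are also given the \emph{start}, meaning all trajectories up to time $0$. For Markov drift this amounts to knowing $U^0$ and $V^0$. The start and the measurements together form the global data $\cG$.

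The \emph{target} is $g=\langle A_0,X^{t_0}\rangle$, where $t_0\in[0,T]$ and $A_0$ involves a set $S$ of at most $K$ nodes. The main example is an entry of the most recent matrix. We assume that $\E\langle A_e,X^0\rangle^4\le a^4$ for $0\le e\le m$. Errors are averaged over trajectories, times and noise, but never over the pattern.

Two nodes are adjacent if some measurement involves both. Let $d(v)$ be the graph distance from $v$ to $S$, and for an integer $R\ge1$ let $E_R$ be the set of measurements that involve a node with $d(v)\le R$. The local data $\cL_R$ consist of the measurements in $E_R$ and the start of the nodes with $d(v)\le R+1$. Our estimator is
\begin{equation}
\label{eq:estimator}
\hat g=\E[g\mid\cL_R].
\end{equation}
It reads at most $(K\Delta)^{R+1}$ measurements and $K(K\Delta)^{R+1}$ nodes, whatever the size of the matrix.

\section{Recovery error bounds}
\label{sec:theory}

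Following Blackwell~\cite{Blackwell}, we compare data sets by what can be generated from them. Say that $\mathcal A$ \emph{simulates} $\mathcal B$ if there is a randomized map $\Phi$ such that $(g,\Phi(\mathcal A))$ has the law of $(g,\mathcal B)$. The Bayes risk for $g$ given $\mathcal A$ is then at most that given $\mathcal B$, under every loss.

For an array of lags $\ell=(\ell_{ev})$, let $\cW(\ell)$ consist of the start, all times $t_e$, the trajectories up to time $T$ of the nodes with $d(v)=R+1$, and the values
\[
F_e\big((x_v(t_e+\ell_{ev}))_{v\in\partial e}\big)+z_e,\qquad e\in E_R .
\]
All of our bounds begin with the following fact.

\begin{proposition}
\label{prop:twist}
Let $\delta=T/R$. There are deterministic lags $\ell_{ev}\in\{0,\delta\}$ such that $\cL_R$ simulates $\cW(\ell)$. The lag $\ell_{ev}$ is zero if $v\in S$ or if $e$ involves a node at distance $R+1$. Furthermore, $\cW(0)$ simulates $\cG$.
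\end{proposition}

No property of the pattern is needed here. It remains to pass from $\cW(\ell)$ to $\cW(0)$. A small error per measurement is not enough for this, since a ball of radius $T/\delta$ may contain exponentially many measurements. In each of the next three settings we instead prove an exact inequality for a single measurement.

\subsection{Asynchronous drift}

In the first setting the factors move in discrete steps, each on its own schedule.

\begin{defn}
The drift is \emph{asynchronous} if each node $v$ has a \emph{clock}, which is a stationary point process of intensity at most $1$, and a stationary sequence $(\xi_v^k)_{k\in\mathbb Z}$ independent of the clock, such that $x_v(0)=\xi_v^0$ and $x_v$ moves to the next term at each tick. Different nodes are independent. The clocks are known, and we count them as part of the start.
\end{defn}

For example, the clocks may tick once per unit time with independent uniform phases, and the steps may be
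\[
\xi_v^{k}=\rho\,\xi_v^{k-1}+\sqrt{1-\rho^2}\,\varepsilon_v^k,\qquad \varepsilon_v^k\sim\mathcal N(0,I_r).
\]
This is a stationary version of the Gaussian model of~\cite{XD} in which both factors move. The steps need not be small, and $\rho=0$ is allowed.

\begin{theorem}
\label{thm:async}
Suppose that the drift is asynchronous, and let $\epsilon>0$. Form $\cG_\epsilon$ from $\cG$ by withholding $y_e$ whenever a node of $\partial e$ ticks in $(t_e,t_e+\epsilon/K]$. Then each measurement is withheld with probability at most $\epsilon$. If
\[
R\ge KT/\epsilon,
\]
then $\cL_R$ simulates $\cG_\epsilon$. In particular, for every pattern and every target,
\begin{equation}
\label{eq:main}
\mmse(g\mid\cL_R)\le\mmse(g\mid\cG_\epsilon).
\end{equation}
\end{theorem}

The radius does not depend on the dimensions, the rank, the degrees, the noise level or the law of the factors. Since $\cG_\epsilon$ does not depend on the target, we may sum~\eqref{eq:main} over entries. The matrix $\hat X^{t_0}$ of local estimates thus satisfies
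\begin{equation}
\label{eq:frob}
\E\big\|\hat X^{t_0}-X^{t_0}\big\|_F^2\le\E\big\|\tilde X-X^{t_0}\big\|_F^2
\end{equation}
for every estimator $\tilde X$ based on $\cG_\epsilon$, regardless of its computational cost.

\subsection{Hidden Markov drift}

We next consider matrix completion when the times at which the factors change are unknown. It is then impossible to tell which measurements the lags have disturbed.

\begin{defn}
The drift is \emph{hidden Markov} if each row factor is a function of a stationary irreducible finite-state chain with generator $Q_1$, and each column factor is a function of such a chain with generator $Q_2$. The start includes the states of the chains. Let $D_1$ and $D_2$ be the sets of differences of eigenvalues of $Q_1$ and of $Q_2$. The drift is \emph{non-resonant} if both generators are diagonalizable and the sums $\lambda+\mu$, for $(\lambda,\mu)\in D_1\times D_2$, are all distinct.
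\end{defn}

Non-resonance is a generic condition. For any two reversible generators, $(Q_1,\theta Q_2)$ is non-resonant for all but finitely many speeds $\theta>0$. It places no restriction on the factor values, which may have any symmetries. Its role is to ensure that, on average over the time of a measurement, the lagged and unlagged versions are nearly equally informative about every target.

\begin{theorem}
\label{thm:markov}
Suppose that the measurements and the target are single entries, and that the drift is hidden Markov and non-resonant. Let $0<\epsilon<1$. There is a rule that withholds each measurement with probability at most $\epsilon$, independently of the trajectories and the noise, such that the remaining data $\cG_\epsilon$ satisfy~\eqref{eq:main} and~\eqref{eq:frob} for all $R\ge R_0$. Here $R_0$ depends only on $\epsilon$, $\Delta$, $T$, $Q_1$ and $Q_2$.
\end{theorem}

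\subsection{General bounded drift}

With a little side information we can treat continuous state spaces without clocks, and no measurement has to be withheld.

\begin{defn}
The drift is \emph{gradual} if $\norm{x_v(t)}\le1$ and there is a function $p$, with $p(\kappa,h)\to0$ as $h\to0$ for each $\kappa>0$, such that for all $v$ and $t$, almost surely,
\[
\mathbb P\Big(\sup_{0\le s\le h}\norm{x_v(t+s)-x_v(t)}>\kappa\ \Big|\ (x_v(s))_{s\le t}\Big)\le p(\kappa,h).
\]
An \emph{$\eta$-panel} reveals the trajectory of each node up to time $T$, independently with probability $\eta$.
\end{defn}

Examples are Brownian motion on the unit sphere, any finite-state chain in the unit ball, and processes in the unit ball with uniformly Lipschitz paths. Let $\cL_R^\eta$ be $\cL_R$ together with the part of an $\eta$-panel within distance $R+1$.

\begin{theorem}
\label{thm:panel}
Suppose that the drift is gradual and that $\sum_{i,j}|(A_e)_{ij}|\le a$ for $0\le e\le m$. For all $\epsilon>0$ and $0<\eta<1$ there is an $R$, depending only on $\epsilon,\eta,K,\Delta,T,a,\sigma$ and $p$, such that
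\[
\mmse(g\mid\cL_R^\eta)\le\mmse(g\mid\cG)+\epsilon .
\]
\end{theorem}

\subsection{Sequential prediction}

In the bounds above, the local estimator and its competitor have slightly different data. For the usual criterion under an arbitrary pattern, this difference can be removed. A \emph{predictor} outputs a guess $\hat F_e$ for each measurement, using the start, $A_e$, $t_e$ and the measurements taken before $t_e$. Its error is
\[
\Err=\frac1m\sum_{e=1}^m\E\big(\hat F_e-\langle A_e,X^{t_e}\rangle\big)^2,
\]
and $\Err^*$ is the minimum over all predictors. The \emph{local predictor} applies~\eqref{eq:estimator} to the list of earlier measurements.

\begin{theorem}
\label{thm:seq}
In the setting of Theorem~\ref{thm:async} or Theorem~\ref{thm:markov}, for every $\epsilon>0$ there is a radius $R$ such that, for every pattern, the local predictor satisfies
\[
\Err\le\Err^*+\epsilon .
\]
The radius depends only on $\epsilon,K,T,a,\sigma$ and, in the second setting, on $\Delta,Q_1,Q_2$.
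\end{theorem}

One might suspect that the known start makes the problem easy by revealing most of the answer. The same proof shows that it need not. For chains with at most $q$ states, hiding the start raises $\Err^*$ by at most
\begin{equation}
\label{eq:cold}
6(a+2\sigma)^2\sqrt{(n\log q)/m}.
\end{equation}
At a fixed sampling rate per node this tends to zero as the horizon grows. Over a long horizon, therefore, the local predictor essentially attains the Bayes risk of the problem with no start at all.

\section{An algorithm based on local importance sampling}
\label{sec:alg}

The estimator~\eqref{eq:estimator} is an integral over the factors in a ball, and importance sampling approximates it. Draw $M$ independent copies $x^1,\ldots,x^M$ of the trajectories in the ball from their law given the start (and the panel, if there is one). Let $g_B$ be the target clipped to $[-B,B]$, and output
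\begin{equation}
\label{eq:is}
\hat g_M=\frac{\sum_k w_k\,g_B(x^k)}{\sum_k w_k},\qquad
w_k=\prod_{e\in E_R}\phi\Big(y_e-F_e\big((x^k_v(t_e))_{v\in\partial e}\big)\Big).
\end{equation}
Each measurement carries at most $G=\frac12\log(1+a^2/\sigma^2)$ nats about the factors. The truncation argument of Chatterjee and Diaconis~\cite{CD} then gives the following.

\begin{proposition}
\label{prop:is}
Let $B=2a^2/\sqrt\epsilon$. There is an absolute constant $C$ such that, if
\[
\log M\ge C\,(1+a^4/\epsilon^2)\big(1+G(K\Delta)^{R+1}\big),
\]
then $\E(\hat g_M-g)^2\le\E(\hat g-g)^2+\epsilon$.
\end{proposition}

We count real arithmetic operations, and we assume that the values of a trajectory at boundedly many times can be drawn, given its start, at constant cost. Combining Proposition~\ref{prop:is} with the bounds of Section~\ref{sec:theory} gives our main conclusion.

\begin{corollary}
\label{cor:linear}
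Fix $\epsilon,r,K,\Delta,T,a,\sigma$, and suppose that the drift and measurements are as in Theorem~\ref{thm:async}, or as in Theorem~\ref{thm:markov} with fixed generators. For every pattern of degree at most $\Delta$, a predictor using $O(m+n)$ operations in total has $\Err\le\Err^*+\epsilon$. Once the data are stored, any entry $g$ can be estimated in $O(1)$ operations with mean squared error at most $\mmse(g\mid\cG_\epsilon)+\epsilon$.
\end{corollary}

The local estimate also keeps the low-rank form, although no rank constraint is imposed. If row $i$ and column $j$ are more than $2R+2$ apart, their balls are disjoint and hence independent. Then $\hat X^{t_0}_{ij}=\langle\hat u_i,\hat v_j\rangle$, where $\hat u_i$ and $\hat v_j$ are the posterior means of the two factors given their own balls. So $\hat X^{t_0}$ is a matrix of rank at most $r$ plus a matrix with $O(n)$ nonzero entries.

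\section{The synchronous case}
\label{sec:hard}

The independence of the clocks cannot be dropped from Corollary~\ref{cor:linear}. To show this we use the hardness of noisy 3-XOR with linearly many equations, a standard hypothesis in average-case complexity~\cite{Alekhnovich,ABW}. We state it with three blocks of variables. This form follows from the usual one by keeping only the equations that meet each of three fixed blocks.

\begin{hypothesis}
\label{hyp:xor}
There is a $\nu\in(0,1/2)$ such that the following holds for every integer $C$. Draw three blocks of $N$ uniform signs, and $CN$ independent uniform triples with one index in each block. Label each triple by the product of its signs, flipped independently with probability $\nu$. No randomized polynomial-time algorithm distinguishes these labels from independent uniform signs with advantage bounded away from zero.
\end{hypothesis}

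Suppose that all clocks tick together just after time $0$, that every factor then takes a fresh independent value, and that there is no further tick up to time $T$. We call this the \emph{synchronous} model. It is the static problem.

\begin{proposition}
\label{prop:hard}
Assume Hypothesis~\ref{hyp:xor} and fix $\sigma>0$. There are $\Delta$, $\epsilon_0>0$ and factor laws on $\{-1,0,1\}^3$ such that, for matrix completion in the synchronous model, no polynomial-time predictor has $\Err\le\Err^*+\epsilon_0$ on all patterns of degree at most $\Delta$.
\end{proposition}

If the clocks are instead given independent phases, the same factor laws and the same patterns fall under Corollary~\ref{cor:linear}. Staggering the times at which the factors change thus turns a hard problem into one that can be solved in linear time.

\section{Conclusion}

Drift is usually treated as a cost in matrix recovery, since it limits how much old data can be used. We have shown that it is also a computational resource. From a known start, it makes the optimal error attainable by local computation on every sampling pattern of bounded degree. Three questions remain open: whether the running time can be made polynomial in the horizon for all patterns, whether the panel in Theorem~\ref{thm:panel} can be removed, and whether there is an analogue for arbitrary dense measurements.

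\begin{small}
\begin{thebibliography}{99}
\bibitem{AG} M.~Aizenman and G.~Grimmett. Strict monotonicity for critical points in percolation and ferromagnetic models. \emph{J. Stat. Phys.}, 1991.
\bibitem{Alekhnovich} M.~Alekhnovich. More on average case vs approximation complexity. In \emph{FOCS}, 2003.
\bibitem{ABW} B.~Applebaum, B.~Barak, and A.~Wigderson. Public-key cryptography from different assumptions. In \emph{STOC}, 2010.
\bibitem{Blackwell} D.~Blackwell. Equivalent comparisons of experiments. \emph{Ann. Math. Statist.}, 1953.
\bibitem{CD} S.~Chatterjee and P.~Diaconis. The sample size required in importance sampling. \emph{Ann. Appl. Probab.}, 2018.
\bibitem{CYY} Z.~Chen, Y.~Yang, and F.~Yao. Dynamic matrix recovery. arXiv:2305.10524, 2023.
\bibitem{EM} A.~El Alaoui and A.~Montanari. On the computational tractability of statistical estimation on amenable graphs. \emph{Probab. Theory Related Fields}, 2021.
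\bibitem{FS} R.~Foygel and N.~Srebro. Concentration-based guarantees for low-rank matrix reconstruction. In \emph{COLT}, 2011.
\bibitem{GZCMP} A.~Ghasemian, P.~Zhang, A.~Clauset, C.~Moore, and L.~Peel. Detectability thresholds and optimal algorithms for community structure in dynamic networks. \emph{Phys. Rev. X}, 2016.
\bibitem{GP} Y.~Gu and Y.~Polyanskiy. Uniqueness of BP fixed point for the Potts model and applications to community detection. arXiv:2303.14688, 2023.
\bibitem{HMRW} M.~Hardt, R.~Meka, P.~Raghavendra, and B.~Weitz. Computational limits for matrix completion. In \emph{COLT}, 2014.
\bibitem{HKS} E.~Hazan, S.~Kale, and S.~Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. In \emph{COLT}, 2012.
\bibitem{KMO} R.~Keshavan, A.~Montanari, and S.~Oh. Matrix completion from noisy entries. \emph{J. Mach. Learn. Res.}, 2010.
\bibitem{Klopp} O.~Klopp. Noisy low-rank matrix completion with general sampling distribution. \emph{Bernoulli}, 2014.
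\bibitem{Koren} Y.~Koren. Collaborative filtering with temporal dynamics. \emph{Commun. ACM}, 2010.
\bibitem{KRU} S.~Kudekar, T.~Richardson, and R.~Urbanke. Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC. \emph{IEEE Trans. Inform. Theory}, 2011.
\bibitem{KYMP} S.~Kumar, A.~Young, N.~Macris, and H.~Pfister. Threshold saturation for spatially coupled LDPC and LDGM codes on BMS channels. \emph{IEEE Trans. Inform. Theory}, 2014.
\bibitem{MW} N.~Mermin and H.~Wagner. Absence of ferromagnetism or antiferromagnetism in one- or two-dimensional isotropic Heisenberg models. \emph{Phys. Rev. Lett.}, 1966.
\bibitem{MX} E.~Mossel and J.~Xu. Local algorithms for block models with side information. In \emph{ITCS}, 2016.
\bibitem{NW} S.~Negahban and M.~Wainwright. Restricted strong convexity and weighted matrix completion: Optimal bounds with noise. \emph{J. Mach. Learn. Res.}, 2012.
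\bibitem{Pfister} C.-E.~Pfister. On the symmetry of the Gibbs states in two dimensional lattice systems. \emph{Comm. Math. Phys.}, 1981.
\bibitem{PW} Y.~Polyanskiy and Y.~Wu. Application of the information-percolation method to reconstruction problems on graphs. \emph{Math. Stat. Learn.}, 2020.
\bibitem{XD} L.~Xu and M.~Davenport. Dynamic matrix recovery from incomplete observations under an exact low-rank constraint. In \emph{NIPS}, 2016.
\bibitem{YP} Q.~Yu and Y.~Polyanskiy. Ising model on locally tree-like graphs: Uniqueness of solutions to cavity equations. \emph{IEEE Trans. Inform. Theory}, 2024.
\end{thebibliography}
\end{small}

\appendix

\section{Proof of Proposition~\ref{prop:twist}}
\label{app:twist}
\begin{proof}
Define
\[
s_v=\delta\min\{d(v),R\},\qquad s_e=\min_{v\in\partial e}s_v,\qquad \ell_{ev}=s_v-s_e .
\]
The nodes of $\partial e$ are mutually adjacent, so their distances differ by at most one and $\ell_{ev}\in\{0,\delta\}$. If $v\in S$ then $s_v=0$, so $\ell_{ev}=0$. If $e$ involves a node at distance $R+1$, then every node of $\partial e$ has $s_v=T$, so all lags of $e$ vanish.

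Put $\tilde x_v(t)=x_v(t-s_v)$, and shift the clock or underlying chain of $v$, if any, in the same way. The shifts are deterministic and the nodes are independent and stationary. Hence $(\tilde x_v)_v$ has the same law as $(x_v)_v$. The nodes of $S$ are not shifted, so $g$ is the same function of $\tilde x$ as of $x$.

For $e\in E_R$ we construct $(\tilde t_e,\tilde y_e)$ from $\cL_R$ as follows.

\emph{Case I: $t_e+s_e\le T$.} Set $\tilde t_e=t_e+s_e$ and $\tilde y_e=y_e$. Here $\tilde x_v(\tilde t_e+\ell_{ev})=x_v(t_e)$ for all $v\in\partial e$.

\emph{Case II: $t_e+s_e>T$.} Set $\tilde t_e=t_e+s_e-T$. Here $\tilde x_v(\tilde t_e+\ell_{ev})=x_v(t_e-T)$, which belongs to the start because $t_e\le T$. Evaluate $F_e$ at these values and add fresh noise to obtain $\tilde y_e$.

In both cases
\[
\tilde y_e=F_e\big((\tilde x_v(\tilde t_e+\ell_{ev}))_{v\in\partial e}\big)+\tilde z_e .
\]
Each $\tilde t_e$ is a fixed rotation of $t_e$ modulo $T$. The $\tilde t_e$ are therefore independent and uniform, and independent of $\tilde x$. Given the times and trajectories, the $\tilde z_e$ are independent $\mathcal N(0,\sigma^2)$ variables.

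The start gives $\tilde x_v$ up to time $s_v\ge0$, and $s_v=T$ when $d(v)=R+1$. We discard whatever $\cW(\ell)$ does not call for. The times of the measurements outside $E_R$ and the start of the nodes beyond distance $R+1$ are independent of everything constructed so far, and we draw them afresh. The result, jointly with $g$, has the law of $\cW(\ell)$.

For the last claim, a measurement outside $E_R$ involves only nodes with $d(v)\ge R+1$. In $\cW(0)$, those at distance $R+1$ are known up to time $T$. Draw the trajectories of the others from their law given the start, and generate the missing values by~\eqref{eq:measure}. By the independence of the nodes this simulates $\cG$.
\end{proof}

The last step leaves the values in $E_R$ untouched. So if values are withheld by a rule that depends only on times, clocks and independent coins, then $\cW(0)$ with that rule applied simulates $\cG$ with that rule applied.

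\section{Proof of Theorem~\ref{thm:async}}
\begin{proof}
A clock ticks in a given interval of length $\epsilon/K$ with probability at most $\epsilon/K$. A union bound over $\partial e$ gives the first claim.

Apply the withholding rule to $\cW(\ell)$. We have $\delta=T/R\le\epsilon/K$. If $e$ is retained, then no node of $\partial e$ ticks in $(t_e,t_e+\delta]$, and so $x_v(t_e+\ell_{ev})=x_v(t_e)$ for all $v\in\partial e$. After withholding, $\cW(\ell)$ and $\cW(0)$ are therefore identical. By Proposition~\ref{prop:twist} and the remark after its proof, $\cL_R$ simulates $\cG_\epsilon$.
\end{proof}

\section{Proof of Theorem~\ref{thm:markov}}
\label{app:markov}

For $\gamma>0$, the \emph{bin} of a time $t$ is $\lfloor t/\gamma\rfloor$. Call two times \emph{close} if their bins differ by at most one. We withhold $y_e$ in each of the following cases:
\begin{enumerate}
\item[(i)] $t_e<\gamma$;
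\item[(ii)] $t_e$ is close to the time of another measurement in the same row or column;
\item[(iii)] $e$ shares a row or column with the target, and $t_e$ is close to $t_0$;
\item[(iv)] an independent coin of bias $\epsilon/2$ comes up heads.
\end{enumerate}

\begin{lemma}
\label{lem:markov}
Let $\gamma_0>0$, and suppose that every interval $[k\gamma,(k+1)\gamma)\cap[0,T]$ of positive length has length at least $\gamma_0$. There is a $\delta_0>0$, depending only on $\epsilon,\gamma,\gamma_0,Q_1,Q_2$, such that~\eqref{eq:main} holds for rules (i)--(iv) whenever $T/R\le\delta_0$.
\end{lemma}

\begin{proof}
We take $\delta_0\le\gamma/2$. Condition on the bins of all measurements, and remove from $\cW(\ell)$ the values withheld by (i)--(iii). We replace the remaining measurements, one at a time, by unlagged measurements subject to the coin (iv). By Proposition~\ref{prop:twist} and the remark after its proof, it suffices to show that no replacement lowers the minimum mean squared error.

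This is clear if the measurement has no lag. Otherwise let $e$ be the measurement, $u$ its row, $v$ its column and $k\ge1$ its bin. Neither $u$ nor $v$ is at distance $R+1$, so neither is revealed after time $0$. Let $Z$ be all the current data except $t_e$ and the value of $e$. Given $Z$ and the trajectories, $t_e$ is uniform on $J_0=[k\gamma,(k+1)\gamma)\cap[0,T]$. Put
\[
\alpha=(k-\tfrac12)\gamma,\qquad\beta=(k+2)\gamma,\qquad J=[\alpha+\tfrac\gamma2,\ \beta-\tfrac\gamma2].
\]
With or without its lag, $e$ reads the chains of $u$ and $v$ at times in $J$. By (i)--(iii), neither $Z$ nor $g$ reads these two chains in $(\alpha,\beta)$. Let $\xi$ denote their states at times $\alpha$ and $\beta$. Given $\xi$, the two chains on $(\alpha,\beta)$ are independent Markov bridges, independent of $(Z,g)$. If the row chain has end states $\xi_\alpha$ and $\xi_\beta$, it is in state $i$ at time $t$ with probability
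\[
b_1(i,t\mid\xi)=\frac{e^{(t-\alpha)Q_1}(\xi_\alpha,i)\;e^{(\beta-t)Q_1}(i,\xi_\beta)}{e^{(\beta-\alpha)Q_1}(\xi_\alpha,\xi_\beta)} .
\]
Define $b_2(j,s\mid\xi)$ for the column in the same way. Since the generators are diagonalizable, $b_1$ is a linear combination of the functions $e^{\lambda t}$, $\lambda\in D_1$, and $b_2$ is a linear combination of the $e^{\mu s}$, $\mu\in D_2$. By irreducibility, on $J$ both are at least $c>0$ and have derivatives bounded by $C$. Here and below the constants depend only on $\gamma,\gamma_0,Q_1,Q_2$.

Let $f_{ij}$ be the measured entry when the two chains are in states $i$ and $j$. A measurement that reads $u$ at time $t$ and $v$ at time $s$ has, given $\xi$, the density
\[
W_y(t,s\mid\xi)=\sum_{i,j}b_1(i,t\mid\xi)\,b_2(j,s\mid\xi)\,\phi(y-f_{ij}).
\]
Define
\[
H_y(t,s)=\E\big[(g-\E[g\mid Z])\,W_y(t,s\mid\xi)\bigm| Z\big],\qquad
P_y(t,s)=\E\big[W_y(t,s\mid\xi)\bigm|Z\big].
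\]
Observing the value $y$ moves the posterior mean of $g$ by $H_y/P_y$. The measurement therefore lowers the expected posterior variance by $\int h_y(t,s)^2\,dy$, where $h_y=H_y/\sqrt{P_y}$.

The function $H_y$ lies in the span of the $e^{\lambda t+\mu s}$ with $(\lambda,\mu)\in D_1\times D_2$. This space is finite-dimensional and invariant under translation. By non-resonance, the restrictions $e^{(\lambda+\mu)t}$ to the diagonal are linearly independent on every interval. The $L^2$ norm on a diagonal segment over an interval of length $\gamma_0$ is thus a norm on the whole space. Write $\norm{H}_0^2=\int_{J_0}H(t,t)^2\,dt$. By the equivalence of norms,
\[
\sup_{J\times J}\big(|H_y|+\norm{\nabla H_y}\big)\le C\norm{H_y}_0 .
\]
Let $w(y)=\sum_{i,j}\phi(y-f_{ij})$. The bounds on $b_1$ and $b_2$ show that on $J\times J$ the ratio $P_y/w(y)$ lies in $[c,1]$ and has gradient at most $C$. It follows that
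\[
\sup_{J\times J}\norm{\nabla h_y}\le C\,w(y)^{-1/2}\norm{H_y}_0\le C\norm{h_y}_0 .
\]
The triangle inequality in $L^2(J_0)$ now gives
\[
\Big(\int_{J_0}h_y(t+\ell_{eu},t+\ell_{ev})^2\,dt\Big)^{1/2}\ge(1-C\delta)\norm{h_y}_0 .
\]
Choose $\delta_0$ so that $C\delta_0\le\epsilon/4$. Square, integrate over $y$, and average over $Z$. We find that the lagged measurement lowers the error by at least $1-\epsilon/2$ times as much as the unlagged one. That fraction is exactly what the unlagged measurement achieves when it is subject to the coin.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:markov}]
Take $\gamma=\gamma_0=T/\lceil20\Delta/\epsilon\rceil$. Strengthen (iii) by withholding every measurement whose time is close to $t_0$. This can only increase the right side of~\eqref{eq:main}, and it makes the rule the same for all entries of $X^{t_0}$. A measurement is withheld with probability at most
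\[
(1+6\Delta+3)\,\gamma/T+\epsilon/2\le\epsilon .
\]
Lemma~\ref{lem:markov} gives~\eqref{eq:main} for $R\ge T/\delta_0$, and summing over entries gives~\eqref{eq:frob}.
\end{proof}

\section{Proof of Theorem~\ref{thm:panel}}

We first compare two measurements under an arbitrary prior.

\begin{lemma}
\label{lem:edge}
Let $\omega$ be a random element, and let $F_t(\omega),F'_t(\omega)\in[-a,a]$ satisfy
\[
\frac1T\int_0^T\big(F_t(\omega)-F_t'(\omega)\big)^2dt\le\zeta^2\qquad\text{for every }\omega .
\]
Let $t\sim\mathrm{Unif}[0,T]$, $z\sim\mathcal N(0,\sigma^2)$ and $\omega$ be independent. There is a $C$, depending only on $a$ and $\sigma$, such that for every square-integrable $f(\omega)$,
\[
(1-C\zeta)\,\mmse(f\mid t,F'_t+z)\le\mmse(f\mid t,F_t+z).
\]
\end{lemma}

\begin{proof}
We may assume $\E f=0$ and $\E f^2=1$. There is a function $\Lambda(y)=Ce^{C|y|}\ge1$ such that, as a function of $s\in[-a,a]$, the ratio $L_y(s)=\phi(y-s)/\phi(y)$ lies in $[1/\Lambda,\Lambda]$ and is $\Lambda$-Lipschitz. For fixed $t$ and $y$ put $H=\E[fL_y(F_t)]$ and $P=\E L_y(F_t)$, and define $H'$ and $P'$ from $F'_t$. Then
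\[
\mmse(f\mid t,F_t+z)=1-\frac1T\int_0^T\!\!\int\frac{H^2}{P}\,\phi(y)\,dy\,dt ,
\]
and likewise for $F'$. Let $\zeta_t^2=\E(F_t-F_t')^2$. We have $|H|,|H'|\le\Lambda$ and $P,P'\ge1/\Lambda$, while $|H-H'|$ and $|P-P'|$ are at most $\Lambda\zeta_t$. Hence $|H^2/P-H'^2/P'|\le3\Lambda^5\zeta_t$. The average of $\zeta_t$ over $t$ is at most $\zeta$, so the two errors differ by at most $C\zeta$.

Finally, $\phi(y-F_t')\ge\phi(y)/\Lambda(y)$ for every $\omega$, and $\E(f-s)^2\ge1$ for every constant $s$. Thus $\mmse(f\mid t,F'_t+z)\ge\int\phi/\Lambda>0$, which turns the additive bound into the stated one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:panel}]
Give each pair $(e,v)$ with $v\in\partial e$ an independent mark with probability $\eta/\Delta$. A node has a mark with probability at most $\eta$, so the marks can be generated from the panel in such a way that every marked node belongs to it. Call $e$ \emph{revealed} if all of its pairs are marked. These events are independent, and each has probability at least $\eta_0=(\eta/\Delta)^K$.

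In the construction of Appendix~\ref{app:twist}, the panel gives $\tilde x_v$ up to time $T+s_v$. Let $\omega_e$ consist of the trajectories of the nodes $v\in\partial e$, up to time $T$ for $v\in S$ and up to time $T+\delta$ for the others. Then $\cL_R^\eta$ simulates $\cW(\ell)$ together with $\omega_e$ for each revealed $e\in E_R$. Both the lagged and the unlagged value of $e$ are functions of $\omega_e$, $t_e$ and $z_e$.

Fix $0<\kappa<1$. For a node $v\notin S$ and $0\le k\le R$, call $[k\delta,(k+1)\delta]$ \emph{bad} if $\norm{x_v(t)-x_v(k\delta)}>\kappa$ somewhere on it. Call $v$ \emph{rough} if it has more than $\kappa R$ bad intervals. By successive conditioning and a union bound over sets of intervals, $v$ is rough with probability at most $2^{R+1}p(\kappa,\delta)^{\kappa R}$. Some node within distance $R+1$ is therefore rough with probability at most
\begin{equation}
\label{eq:rough}
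K(2K\Delta)^{R+1}\,p(\kappa,T/R)^{\kappa R},
\end{equation}
which tends to zero as $R\to\infty$. Modify the data by setting the lags of $e$ to zero whenever $e$ involves a rough node. Since $|g|\le a$, this changes the minimum mean squared error by at most $4a^2$ times~\eqref{eq:rough}.

If $v\notin S$ is not rough, then $\norm{x_v(t+\delta)-x_v(t)}\le3\kappa$ outside a fraction $2\kappa$ of $t\in[0,T]$. The time average of its square is thus at most $9\kappa^2+8\kappa\le17\kappa$. Lagging changes $F_e$ by at most $2a\max_{v\in\partial e}\norm{x_v(t+\ell_{ev})-x_v(t)}$. So the modified signal and the unlagged signal satisfy the hypothesis of Lemma~\ref{lem:edge} for every $\omega_e$, with $\zeta^2=68a^2K\kappa$. Choose $\kappa$ so that $C\zeta\le\eta_0$.

Now go through $E_R$ one measurement at a time. For each $e$, replace the modified measurement and the possible revelation of $\omega_e$ by the unlagged measurement alone. Let $Z$ be the other data, and let $f=\E[g\mid Z,\omega_e]$. Either version $Y_e$ of the data of $e$ is independent of $(g,Z)$ given $\omega_e$, so
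\[
\mmse(g\mid Z,Y_e)=\mmse(g\mid Z,\omega_e)+\mmse(f\mid Z,Y_e).
\]
The possible revelation multiplies the last term by at most $1-\eta_0$. By Lemma~\ref{lem:edge}, applied conditionally on $Z$, the replacement cannot lower the error. After all replacements we have $\cW(0)$, which simulates $\cG$. It remains to take $R$ so large that~\eqref{eq:rough} is at most $\epsilon/(4a^2)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:seq}}

\begin{lemma}
\label{lem:info}
Let $\mathcal A\subset\mathcal B$ be $\sigma$-fields, and suppose that $\E y^4\le b^4$. Then
\[
\E\big(\E[y\mid\mathcal B]-\E[y\mid\mathcal A]\big)^2\le6b^2\sqrt{I(y;\mathcal B\mid\mathcal A)} .
\]
\end{lemma}

\begin{proof}
Let $P$ and $P'$ be the laws of $y$ given $\mathcal B$ and given $\mathcal A$, and let $h^2=\int(\sqrt{dP}-\sqrt{dP'})^2$. By Cauchy--Schwarz, the squared difference of their means is at most $2h^2\int y^2\,d(P+P')$. Since $h^2\le\min\{2,\mathrm{KL}(P\|P')\}$, we have $\E h^4\le2I(y;\mathcal B\mid\mathcal A)$. A second application of Cauchy--Schwarz gives the claim with constant $4\sqrt2$.
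\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seq}]
Fix $0<\epsilon<1$. In the asynchronous setting, let $\mathcal K$ be the set of measurements retained in Theorem~\ref{thm:async}. In the Markov setting, let it be the set retained by rules (i), (ii) and (iv) of Appendix~\ref{app:markov}, with $\gamma=T/\lceil20\Delta/\epsilon\rceil$. In both cases $\mathbb P(e\notin\mathcal K)\le\epsilon$. Let $\mathcal D$ consist of all times, clocks and coins. Conditioning on $\mathcal D$ does not change the law of $X^{t_e}$, so our moment bounds hold given $\mathcal D$.

Write $g_e=\langle A_e,X^{t_e}\rangle$. Let $Y_{<e}$ be the values measured before $t_e$, and let $\tilde Y_{<e}$ be those among them that belong to $\mathcal K$. Let $\mu_e$ be the posterior mean of $g_e$ given $\mathcal D$, the start and $Y_{<e}$, and define $\tilde\mu_e$ in the same way from $\tilde Y_{<e}$. The optimal predictor is $\mu_e$.

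We first compare the local predictor with $\tilde\mu_e$. Condition on $t_e=t$ and on the set of earlier measurements. Their times are then independent and uniform on $[0,t]$, so we are in the model of Section~\ref{sec:prob} with horizon $t$ and target $g_e$. In the asynchronous setting, Theorem~\ref{thm:async} applies for $R\ge KT/\epsilon$. In the Markov setting we use Lemma~\ref{lem:markov} with $\gamma_0=\epsilon\gamma$ and $R\ge T/\delta_0$. Its hypothesis holds outside a fraction $\epsilon$ of $t\in[0,T]$, and for the exceptional $t$ the local error is at most $a^2$. Every measurement withheld in the lemma lies outside $\mathcal K$, because rule (iii) for the target $g_e$ is a case of rule (ii) for the full list. In both settings, therefore,
\begin{equation}
\label{eq:split}
\Err\le\frac1m\sum_e\E(g_e-\tilde\mu_e)^2+\epsilon a^2
=\Err^*+\frac1m\sum_e\E(\mu_e-\tilde\mu_e)^2+\epsilon a^2 .
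\end{equation}

It remains to bound the middle term. The event $e\notin\mathcal K$ contributes at most $\epsilon a^2$ to it. For the rest, fix $\mathcal D$ and condition all mutual informations on the start. Let $x$ denote the trajectories, $Y$ all values and $\tilde Y$ the retained values. Given $x$, the value $y_e$ is independent of $Y_{<e}$, so
\[
\iota_e:=I(y_e;Y_{<e}\mid\tilde Y_{<e})=I(x;y_e\mid\tilde Y_{<e})-I(x;y_e\mid Y_{<e}).
\]
By the chain rule and data processing,
\[
\sum_{e\in\mathcal K}\iota_e=I(x;\tilde Y)-I(x;Y)+\sum_{e\notin\mathcal K}I(x;y_e\mid Y_{<e})\le(m-|\mathcal K|)\,G,
\]
where $G=\frac12\log(1+a^2/\sigma^2)$. The quantities $\mu_e$ and $\tilde\mu_e$ are also the conditional means of $y_e$, and $\E y_e^4\le(a+2\sigma)^4$. Lemma~\ref{lem:info}, Jensen's inequality and~\eqref{eq:split} now give
\[
\Err\le\Err^*+6(a+2\sigma)^2\sqrt{\epsilon G}+2\epsilon a^2 .
\]
Replacing $\epsilon$ by a sufficiently small value proves the theorem.

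For~\eqref{eq:cold}, let $\mathcal S$ be the states of the chains at time $0$. Given the times, the chain rule yields $\sum_eI(y_e;\mathcal S\mid Y_{<e})=I(\mathcal S;Y)\le n\log q$. Apply Lemma~\ref{lem:info} and Jensen's inequality again.
\end{proof}

\section{Proof of Proposition~\ref{prop:is}}
\begin{proof}
Let $\rho(x)$ be the density of the local posterior with respect to the law from which the $x^k$ are drawn. Evaluated at the true trajectories, $\log\rho$ has expectation equal to a conditional mutual information, which is at most $G|E_R|$. Its negative part has expectation at most $1$. Hence, for $L>1$,
\[
\zeta:=\mathbb P\big(\rho(x)>L\big)\le\frac{1+G(K\Delta)^{R+1}}{\log L}.
\]
For a bounded function $f$ put $I_M(f)=\frac1M\sum_k\rho(x^k)f(x^k)$, and split each term according to whether $\rho\le L$. Given the data, the first part has variance at most $\norm f_\infty^2L/M$. The second part has mean absolute value at most $\norm f_\infty\zeta$. Thus
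\[
\E\big|I_M(f)-\E[f\mid\cL_R]\big|\le\norm f_\infty\big(\sqrt{L/M}+2\zeta\big).
\]
Since $\hat g_M=I_M(g_B)/I_M(1)$ and $|\hat g_M|\le B$, we have $|\hat g_M-I_M(g_B)|\le B\,|I_M(1)-1|$. Also $|\hat g_M-\E[g_B\mid\cL_R]|\le2B$. It follows that
\[
\E\big(\hat g_M-\E[g_B\mid\cL_R]\big)^2\le4B^2\big(\sqrt{L/M}+2\zeta\big).
\]
With $L=\sqrt M$ and $C$ large, this is at most $\epsilon/4$. Clipping costs $\E(g-g_B)^2\le a^4/B^2=\epsilon/4$, so $\E(\hat g_M-\hat g)^2\le\epsilon$. The claim follows because $g-\hat g$ is orthogonal to $\hat g_M-\hat g$. The same proof applies to $\cL_R^\eta$.
\end{proof}

\section{Proof of Proposition~\ref{prop:hard}}
\begin{proof}
Take $3N$ rows in three blocks, and $CN$ columns. The factor of a row in block $l$ is a uniform sign times the $l$th coordinate vector. The factor of a column lies in $\{\pm1\}^3$. Its first two coordinates are uniform and, independently of them, the product of all three is $-1$ with probability $\nu$. In each column we measure the entries in a uniform triple of rows, one from each block. We then discard the measurements of every column that meets a row of degree greater than $\Delta\ge3$.

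The product of the three entries in a column is distributed as the label of its triple in Hypothesis~\ref{hyp:xor}. Given the row signs and this product, the three entries are uniform among the sign patterns with that product. So from a labeled instance we can generate the measured entries, and then the times, the noise and an independent start. Run a predictor on these data, clip its outputs to $[-1,1]$, and let $\Sigma$ be its total squared error. The statistic
\[
\Psi=(\Sigma-m)/(3CN)\in[-1,3]
\]
can be computed from the instance. If the labels are independent uniform signs, then so are the measured entries, and $\E\Psi\ge0$ for every predictor.

For planted labels we exhibit an inefficient predictor that does better. Call a column \emph{early} if its three times are at most $T/2$, and \emph{late} otherwise. For an early column $j$, let $s_j$ be the product of the signs of its three measurements. For a late column, let $s_j$ be its last measured entry times the signs of its first two measurements. For an assignment $w$ of signs to the rows, let $w_j$ be the product of $w$ over the triple of column $j$. Let $\mathrm{cor}(w)$ be the correlation, over a uniform triple, between this product and the product of the true signs. Define
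\[
\Gamma_1(w)=\frac1{CN}\sum_{j\text{ early}}s_jw_j,\qquad
\Gamma_2(w)=\frac1{CN}\sum_{j\text{ late}}s_jw_j .
\]
Put $\tau=\E\sign(1+z)>0$, $\theta_1=(1-2\nu)\tau^3/8$ and $\theta_2=7(1-2\nu)\tau^2/8\ge\theta_1$. Before discarding, and given the true signs, $\Gamma_i(w)$ is an average of $CN$ independent terms in $[-1,1]$ with mean $\theta_i\,\mathrm{cor}(w)$. By Hoeffding's inequality and a union bound over the $2^{3N}$ assignments, the expected maximal deviation is $O(C^{-1/2})$. Discarding changes each average by at most the fraction of columns discarded. For fixed $C$, the expectation of this fraction tends to zero as $\Delta\to\infty$, uniformly in $N$. We can therefore choose $C$ and then $\Delta$ so that, after discarding,
\[
\E\max_w\big|\Gamma_i(w)-\theta_i\,\mathrm{cor}(w)\big|\le\theta_1/8,\qquad i=1,2 .
\]

Let $\hat w$ maximize $\Gamma_1$, which is available at time $T/2$. Comparison with the true signs gives $\E\,\mathrm{cor}(\hat w)\ge3/4$, and so $\E\,\Gamma_2(\hat w)\ge\theta_1/2$. For the last measurement in a late column $j$, predict $\theta_1\hat w_j/2$ times the signs of the first two measurements. Predict $0$ everywhere else. Then
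\[
\E(\Sigma-m)\le CN\big(\theta_1^2/4-\theta_1\,\E\,\Gamma_2(\hat w)\big)\le-CN\theta_1^2/4 .
\]
The optimal predictor thus has $\E\Psi\le-\theta_1^2/12$.

Set $\epsilon_0=\theta_1^2/24$. A polynomial-time predictor with $\Err\le\Err^*+\epsilon_0$ on every pattern of degree at most $\Delta$ would have $\E\Psi\le-\epsilon_0$ for planted labels. Accepting with probability $(1+\Psi)/4$ would then distinguish planted from uniform labels with advantage at least $\epsilon_0/4$, contrary to Hypothesis~\ref{hyp:xor}.
\end{proof}

\end{document}
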